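# CLOSED FORM SECANT UPDATES: REPRESENTATION, CLASSIFICATION AND LIMITED MEMORY COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We extend the direct and inverse compact representations of BFGS matrices to a family of symmetric secant updates with two free vectors, and we prove a converse. Let $n\ge3$, and consider a symmetric secant update that is analytic near a solution of the secant equation and leaves such solutions unchanged. If it has a compact representation of the BFGS type, of any order, whose data do not depend on the matrix being updated, then it belongs to the family.

We also remove the cubic term from the cost of the representation. Suppose that $m\le n$ pairs with positive curvature are stored, and that the initial matrix is a positive multiple of the identity that may change at every iteration. In exact arithmetic, the direct BFGS matrix can then be updated and applied to a vector at an average cost of $O(mn+m^2\log m)$ operations, or $O(mn)$ with fast matrix multiplication, instead of $O(mn+m^3)$. Under a nonsingularity condition the same bounds hold for the whole family.

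*Key words:* Quasi-Newton method, compact representation, limited memory method, secant update, low rank modification.

*Abbreviated title:* Closed form secant updates.

## 1. Introduction.

A limited memory quasi-Newton method never forms its Hessian approximation. It keeps the most recent steps $s_i$ and gradient differences $y_i$, and works with these vectors directly. The standard tool for doing so is the compact representation of Byrd, Nocedal and Schnabel (1994). They proved that if $B_0$ is positive definite and $s_i^Ty_i>0$, then $k$ BFGS updates produce

$$
B_k=B_0-\begin{bmatrix}B_0S_k&Y_k\end{bmatrix}
\begin{bmatrix}S_k^TB_0S_k&L_k\\L_k^T&-D_k\end{bmatrix}^{-1}
\begin{bmatrix}S_k^TB_0\\Y_k^T\end{bmatrix}. \tag{1.1}
$$

Here $S_k=[s_0,\dots,s_{k-1}]$ and $Y_k=[y_0,\dots,y_{k-1}]$, and $L_k$ and $D_k$ are the strictly lower triangular part and the diagonal of $S_k^TY_k$. They obtained similar formulae for $B_k^{-1}$ and for the symmetric rank-one (SR1) update. In this paper we improve both the scope of this theorem and the cost of using it.

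Let us say that a map $\Phi$ of symmetric matrices has a *closed form* with data $(X,V,C)$ if

$$
\Phi(B)=B+\Psi M^{-1}\Psi^T,\qquad \Psi=V-BX,\qquad M=C-X^TBX, \tag{1.2}
$$

where $X$ and $V$ are $n\times\ell$, $C$ is symmetric of order $\ell$, and none of them depends on $B$. The closed form is *defined* at $B$ if the middle matrix $M$ is nonsingular. For example, (1.1) is a closed form of $B_0\mapsto B_k$, with

$$
X=[S_k\ \ 0],\qquad V=[0\ \ Y_k],\qquad C=\begin{bmatrix}0&L_k\\L_k^T&D_k\end{bmatrix}.
$$

Kanzow and Steck (2023) found a closed form for the PSB update. The most general such result known to us is that of Brust (2024), who treats two classes described by Dennis and Moré (1977), one direct and one inverse, each with one free vector. For the Broyden class, Lukšan and Vlček (2013), Erway and Marcia (2015), and DeGuchy, Erway and Marcia (2018) give representations whose middle matrix is in general built by a recursion through the intermediate approximations. Other formulae continue to be treated individually (vom Dahl, De Marchi and Kanzow (2026)).

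In Section 2 we give one representation for a family of updates with two free vectors. The family contains both of Brust's classes, and its members may be mixed in any order. In Section 3 we prove that the family is complete. For $n\ge3$, no other secant update has a closed form, whatever the order $\ell$, provided that it is analytic near a solution of the secant equation and leaves such solutions unchanged. We assume neither an invariance property nor a bound on the rank of the correction.

The second improvement concerns cost. A limited memory method applies the last $m$ updates to $\sigma I$, and normally chooses a new $\sigma$ at every iteration. Replacing a pair is a low rank change of the middle matrix in (1.1), but changing $\sigma$ is in general a change of rank $m$. Byrd, Nocedal and Schnabel therefore factorize again at each iteration, for a total of $O(mn+m^3)$ operations. The inverse BFGS formula avoids this, but the direct formula and the subspace computations of Byrd, Lu, Nocedal and Zhu (1995) do not.

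In Section 4 we maintain a factorization that serves all values of $\sigma$ at once. In exact arithmetic, and on average over the iterations, it replaces $m^3$ by $m^2\log m$, or by $m^2$ if fast matrix multiplication is used. For BFGS we need only $\sigma>0$ and $s_i^Ty_i>0$. For general members of the family we need one reference value of $\sigma$ at which the middle matrices are nonsingular. The gain is asymptotic and matters when $m$ is larger than about $\sqrt n$; we make no claim about rounding errors or about speed for small $m$. Section 5 answers a question of Byrd, Nocedal and Schnabel about multiple secant updates.

*Notation.* All matrices are real. We write $H=B^{-1}$, and $F^+$ for the Moore-Penrose inverse of $F$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. SMW stands for the Sherman-Morrison-Woodbury formula.

## 2. Compact Representations of a Family of Secant Updates.

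Given the pair $\{s,y\}$, choose an auxiliary pair $\{p,q\}$ and take

$$
X=[p\ \ s],\qquad V=[q\ \ y],\qquad C=\begin{bmatrix}p^Tq&s^Tq\\s^Tq&s^Ty\end{bmatrix} \tag{2.1}
$$

in (1.2). With $u=q-Bp$ and $r=y-Bs$, the update is

$$
B_+=B+\begin{bmatrix}u&r\end{bmatrix}
\begin{bmatrix}p^Tu&s^Tu\\s^Tu&s^Tr\end{bmatrix}^{-1}
\begin{bmatrix}u^T\\r^T\end{bmatrix}. \tag{2.2}
$$

Since $[u\ \ r]^Ts$ is the second column of the middle matrix, we have $B_+s=y$. If $r=0$, the $(1,1)$ entry of the inverse vanishes, and so $B_+=B$.

The SR1 update is (1.2) with data $(s,y,s^Ty)$. When $p^Tu\ne0$, formula (2.2) is an SR1 update with $\{p,q\}$ followed by one with $\{s,y\}$. For BFGS, where $\{p,q\}=\{s,0\}$, this decomposition is a familiar one.

We begin with a lemma that describes how a closed form depends on its argument.

**Lemma 2.1** *Suppose that (1.2) is defined at $B$ and at $B+\Delta$. With $\Psi$ and $M$ evaluated at $B$, let*

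$$
G=XM^{-1}X^T,\qquad W=I-XM^{-1}\Psi^T. \tag{2.3}
$$

*Then*

$$
\Phi(B+\Delta)=\Phi(B)+W^T\Delta(I-G\Delta)^{-1}W. \tag{2.4}
$$

**Proof.** The matrix $\Phi(B+\Delta)$ is the Schur complement of the lower right block in

$$
\begin{bmatrix}B&\Psi\\\Psi^T&-M\end{bmatrix}+\begin{bmatrix}I\\-X^T\end{bmatrix}\Delta\begin{bmatrix}I&-X\end{bmatrix}.
$$

Multiply on the right by $\begin{bmatrix}I&0\\M^{-1}\Psi^T&I\end{bmatrix}$ and on the left by its transpose. This preserves the Schur complement and gives

$$
\begin{bmatrix}\Phi(B)&0\\0&-M\end{bmatrix}+\begin{bmatrix}W^T\\-X^T\end{bmatrix}\Delta\begin{bmatrix}W&-X\end{bmatrix}.
$$

Hence

$$
\Phi(B+\Delta)=\Phi(B)+W^T\Delta\left[I+X(M-X^T\Delta X)^{-1}X^T\Delta\right]W.
$$

By SMW the matrix in brackets is $(I-G\Delta)^{-1}$. □

The next theorem applies, in particular, to any mixture of updates (2.2) and SR1 updates. Its proof is a block version of the elimination used for SR1 by Byrd, Nocedal and Schnabel (1994, Theorem 5.1).

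**Theorem 2.2** *Let $B_0$ be symmetric. For $i=0,\dots,k-1$, let $B_{i+1}$ be obtained from $B_i$ by a closed form update with data $(X^{(i)},V^{(i)},C^{(i)})$ that is defined at $B_i$. Put*

$$
X_k=[X^{(0)},\dots,X^{(k-1)}],\qquad V_k=[V^{(0)},\dots,V^{(k-1)}],
$$

*and let $C_k$ be the symmetric matrix with diagonal blocks $C^{(i)}$ and with $(i,j)$ block $X^{(i)T}V^{(j)}$ for $i>j$. Then $C_k-X_k^TB_0X_k$ is nonsingular and*

$$
B_k=B_0+(V_k-B_0X_k)(C_k-X_k^TB_0X_k)^{-1}(V_k-B_0X_k)^T. \tag{2.5}
$$

*Suppose also that $B_0$ is nonsingular, and let $\bar C_k=X_k^TV_k+V_k^TX_k-C_k$. Then $B_k$ is nonsingular if and only if $\bar C_k-V_k^TH_0V_k$ is, and in that case*

$$
H_k=H_0+(X_k-H_0V_k)(\bar C_k-V_k^TH_0V_k)^{-1}(X_k-H_0V_k)^T. \tag{2.6}
$$

**Proof.** Write $\Psi_k=V_k-B_0X_k$ and $M_k=C_k-X_k^TB_0X_k$. For $k=1$ the first assertion is the definition. Assume it for $k$, and let $(X,V,C)$ be the data of the next update. Then

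$$
M_{k+1}=\begin{bmatrix}M_k&\Psi_k^TX\\X^T\Psi_k&C-X^TB_0X\end{bmatrix}.
$$

With $E=\begin{bmatrix}I&-M_k^{-1}\Psi_k^TX\\0&I\end{bmatrix}$, the induction hypothesis gives

$$
E^TM_{k+1}E=\begin{bmatrix}M_k&0\\0&C-X^TB_kX\end{bmatrix},\qquad
\Psi_{k+1}E=\begin{bmatrix}\Psi_k&V-B_kX\end{bmatrix}.
$$

Thus $M_{k+1}$ is nonsingular, and $\Psi_{k+1}M_{k+1}^{-1}\Psi_{k+1}^T=(B_k-B_0)+(B_{k+1}-B_k)$. This proves (2.5).

The remaining assertions follow from SMW, because

$$
M_k+\Psi_k^TH_0\Psi_k=-(\bar C_k-V_k^TH_0V_k),\qquad H_0\Psi_k=-(X_k-H_0V_k).
$$

□

Taking $k=1$ in (2.6), we find that the inverse of (2.2) is obtained by replacing $(B,s,y,p,q)$ with $(H,y,s,q,p)$. The following choices of the auxiliary pair give known updates.

1. The pair $\{0,c\}$ gives
$$
B_+=B+\frac{cr^T+rc^T}{s^Tc}-\frac{s^Tr}{(s^Tc)^2}cc^T .
$$
This is the direct class considered by Brust. It includes PSB ($c=s$) and DFP ($c=y$).

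2. By duality, $\{c,0\}$ gives his inverse class. It includes BFGS ($c=s$) and Greenstadt's update ($c=y$).

3. The pair $\{s,-ty\}$, with $t\ne-1$, gives
$$
B_+=B-\frac{(Bs+ty)(Bs+ty)^T}{s^TBs+t\,s^Ty}+(1+t)\frac{yy^T}{s^Ty}. \tag{2.7}
$$
This is the member of the Broyden class with parameter $\phi=t\,s^Ty/(s^TBs+t\,s^Ty)$. The value $t=1$ gives the update of Hoshino (1972).

If $\phi$ is prescribed instead of $t$, then (2.5) still holds along each sequence of updates. However, the numbers $t_i$ then depend in general on $B_0$, which accounts for the recursion of DeGuchy, Erway and Marcia.

## 3. Classification of the Updates with a Closed Form.

By (2.4), a closed form update never increases the rank of the difference between two matrices. We now show that this property alone forces a secant update to have the form (2.2).

The result is related to the theorem of Hua (1945) on the geometry of symmetric matrices and to the Liouville theorem of Bertram (1996). Those theorems concern invertible maps, whereas a secant update loses $n$ dimensions, so we give a direct proof. The device of differentiating until a closed system of differential equations appears is taken from classical proofs of Liouville's theorem.

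**Theorem 3.1** *Let $n\ge3$ and $s\ne0$, and let $\Omega$ be a connected open set of symmetric matrices that contains a matrix $B_*$ with $B_*s=y$. Let $\Phi$ be a real analytic map from $\Omega$ to the symmetric matrices such that*

$$
\Phi(B)s=y\ \text{ for all }B\in\Omega,\qquad \Phi(B)=B\ \text{ whenever }Bs=y. \tag{3.1}
$$

*Then the following statements are equivalent.*

*(a) $\Phi(B')-\Phi(B)$ has rank at most one whenever $B'-B$ has rank one.*

*(b) Some closed form (1.2), of any order, is defined at a point of $\Omega$ and agrees with $\Phi$ at all points of $\Omega$ where it is defined.*

*(c) Statement (b) holds with the data (2.1), for some vectors $p$ and $q$.*

**Proof.** Clearly (c) implies (b). If (b) holds, then $\det M$ is a nonzero polynomial in $B$. For a fixed $\Delta$ of rank one, the closed form is therefore defined at both $B$ and $B+\Delta$ for a dense set of $B$. Lemma 2.1 and continuity give (a).

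Now assume (a). We work in a small neighborhood of $B_*$, and write $\Phi'[E]$ for the derivative at $B$ in the symmetric direction $E$.

*Step 1: the first derivative.* By (3.1), $\Phi'[E]s=0$ for all $E$, and at $B_*$ we have $\Phi'[E]=E$ whenever $Es=0$. Hence the linear map $\Phi'$ has rank $n(n-1)/2\ge3$ near $B_*$.

By (a), $\Phi'[xx^T]$ has rank at most one for every vector $x$. Its entries are quadratic forms in $x$. As a symmetric matrix of rank one over the field of rational functions of $x$, it can be written as

$$
\Phi'[xx^T]=h(x)\,w(x)w(x)^T,
$$

where $h$ is rational and the components of $w$ are polynomials with no common factor. An irreducible factor of the denominator of $h$ would divide every $w_i^2$, so $h$ is a polynomial.

Each nonzero $hw_i^2$ is a quadratic form. Therefore either $w$ is constant, or $h$ is constant and $w$ is linear. The first case would give $\Phi'$ rank one. Since the matrices $xx^T$ span the symmetric matrices, it follows that $\Phi'[E]=\pm W^TEW$ for some $W=W(B)$. The rank of $\Phi'$ and the relation $\Phi'[E]s=0$ show that $W$ has rank $n-1$ and that $Ws=0$.

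Write $\bar x=W^Tx$, and fix a unit vector $x_0$ orthogonal to $s$. The number $\kappa=x_0^T\Phi'[x_0x_0^T]x_0$ equals one at $B_*$ and is positive nearby. This determines the sign:

$$
\Phi'[E]=W^TEW. \tag{3.2}
$$

Choose between $W$ and $-W$ so that $x_0^T\bar x_0>0$. Then $\bar x_0=\kappa^{-1/2}\Phi'[x_0x_0^T]x_0$. For each $x$, the vector $\bar x$ is the unique solution of the linear equation

$$
\bar x\bar x_0^T+\bar x_0\bar x^T=\Phi'[xx_0^T+x_0x^T].
$$

Thus $W$ is analytic in $B$.

*Step 2: the second derivative.* Call a pair $x,z$ admissible if $\bar x$ and $\bar z$ are linearly independent. Such pairs are dense, because $W$ has rank at least two. Put $W_z=W'[zz^T]$. By (3.2) and the symmetry of the second derivative of $\Phi$,

$$
(\xi^TW_z^Tx)(\xi^T\bar x)=(\xi^TW_x^Tz)(\xi^T\bar z)\qquad\text{for all }\xi .
$$

Both sides are products of linear forms in $\xi$. For an admissible pair, unique factorization shows that $W_z^Tx=\gamma\bar z$ and $W_x^Tz=\gamma\bar x$ with the same scalar $\gamma$. Thus, if we define $\gamma(x,z)=\bar z^TW_z^Tx/\bar z^T\bar z$, we have

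$$
W_z^Tx=\gamma(x,z)\bar z,\qquad \gamma(x,z)=\gamma(z,x).
$$

By continuity these identities hold whenever $\bar x$ and $\bar z$ are nonzero.

The function $\gamma$ is linear in its first argument. Fix a basis $x_1,\dots,x_n$ with all $\bar x_i\neq0$ near $B_*$. Since $\gamma(x_i,z)=\gamma(z,x_i)$ is linear in $z$, we have $\gamma(x,z)=x^TGz$ for a symmetric matrix $G=G(B)$. This matrix is analytic in $B$, because $x_i^TGx_j=\gamma(x_i,x_j)$. It follows that $W_z=Gzz^TW$ when $\bar z\ne0$, and by continuity and linearity

$$
W'[E]=GEW. \tag{3.3}
$$

*Step 3: the third derivative.* Put $R[E]=G'[E]-GEG$. Differentiating (3.3) and using the symmetry of the second derivative of $W$, we obtain $R[E_1]E_2W=R[E_2]E_1W$. In particular,

$$
R[zz^T]\,x\,\bar x^T=R[xx^T]\,z\,\bar z^T .
$$

For an admissible pair this forces $R[zz^T]x=0$. By density $R=0$, that is,

$$
G'[E]=GEG. \tag{3.4}
$$

*Step 4: integration.* Let $G_*$ and $W_*$ be the values at $B_*$, and let $\Delta$ be small. Along the segment $B_*+t\Delta$, equations (3.2)-(3.4) are ordinary differential equations. Their unique solution is

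$$
G=(I-tG_*\Delta)^{-1}G_*,\qquad W=(I-tG_*\Delta)^{-1}W_*,
$$

$$
\Phi(B_*+t\Delta)=B_*+tW_*^T\Delta(I-tG_*\Delta)^{-1}W_*. \tag{3.5}
$$

*Step 5: the auxiliary pair.* Take $\Delta=xx^T$ with $x^Ts=0$. By (3.1) and (3.5),

$$
xx^T=\frac{W_*^Txx^TW_*}{1-t\,x^TG_*x}
$$

for all small $t$. Hence $W_*^Tx=\pm x$ and $x^TG_*x=0$. A vector space is not the union of two proper subspaces, so the sign is the same for all such $x$. It is positive by our choice of $W$.

Consequently $W_*=I-sv^T$ for some $v$, and $W_*s=0$ gives $v^Ts=1$. The quadratic form of $G_*$ vanishes on the hyperplane $x^Ts=0$, so $G_*=gs^T+sg^T$ for some $g$. Define

$$
p=g+(g^Tv)s,\qquad q=v+B_*p .
$$

At $B_*$ the update (2.2) has $u=v$, $r=0$, and

$$
M=\begin{bmatrix}2g^Tv&1\\1&0\end{bmatrix},\qquad M^{-1}=\begin{bmatrix}0&1\\1&-2g^Tv\end{bmatrix}.
$$

Its matrices (2.3) are therefore $ps^T+sp^T-2(g^Tv)ss^T=G_*$ and $I-sv^T=W_*$. By Lemma 2.1 and (3.5), this update agrees with $\Phi$ near $B_*$.

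Finally, the analytic function $(\det M)(\Phi(B)-B)-\Psi(\operatorname{adj}M)\Psi^T$ vanishes near $B_*$, and hence on all of $\Omega$. This proves (c). □

The proof shows that these updates correspond one to one to the pairs $(v,g)$ with $v^Ts=1$. There are thus $2n-1$ parameters, compared with $n-1$ in each of Brust's classes. The SR1 formula falls outside the hypotheses, because it is singular where $Bs=y$.

It is now easy to identify the members of the family that preserve positive definiteness.

**Corollary 3.2** *Let $s^Ty>0$. The update (2.2) is defined and positive definite for every positive definite $B$ if and only if $\{p,q\}$ is a nonzero multiple of $\{0,y\}$, or of $\{s,-ty\}$ with $t\ge0$.*

**Proof.** These choices give Broyden updates with $0\le\phi\le1$, which preserve positive definiteness.

Conversely, suppose that $p$ is not a multiple of $s$. Choose $w$ with $s^Tw=s^Ty$ and $p^Tw=s^Tq$. Since $s^Tw>0$, there is a positive definite $B$ with $Bs=w$. For this matrix $s^Tu=s^Tr=0$, and the update is undefined. So $p$ is a multiple of $s$.

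By Theorem 2.2 the dual update is defined at every positive definite $H$, and the same argument shows that $q$ is a multiple of $y$. The two vectors cannot both vanish. If $p\ne0$, we scale the pair to $\{s,-ty\}$. Then

$$
\det M=-(1+t)\,s^Ty\,(s^TBs+t\,s^Ty),
$$

which is nonzero for all positive definite $B$ only if $t\ge0$. □

## 4. Application to Limited Memory Methods.

Let $B_k(\sigma)$ be the result of applying the $m$ most recent updates (all of them, if $k<m$) to $\sigma I$. From now on $X_k$, $V_k$ and $C_k$ refer to these updates only. The middle matrix in (2.5) is then

$$
C_k-\sigma X_k^TX_k. \tag{4.1}
$$

We want to solve systems with this matrix when $\sigma$ is not known in advance.

We count arithmetic operations, square roots and comparisons, all performed exactly. A process has *average cost* $O(f)$ per step if, for every $K$, its first $K$ steps take $O(Kf)$ operations. A *small change* of a symmetric matrix is the addition of a bounded number of given terms $\pm uu^T$. Any symmetric sum of a bounded number of outer products can be put in this form, since $2(ab^T+ba^T)=(a+b)(a+b)^T-(a-b)(a-b)^T$. We treat two implementations together by setting, for $N\ge2$,

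$$
\theta(N)=\begin{cases}N^2\log N&\text{with conventional matrix operations,}\\N^2&\text{with fast matrix multiplication.}\end{cases}
$$

### 4.1. Shifted Systems under Small Changes.

Frandsen and Sankowski (2011) and Karczmarz and Sankowski (2023) update the Frobenius normal form in $N^2$ times a polylogarithmic number of operations, for matrices with a single invariant factor. Eigenvalue updating (Gu and Eisenstat (1994)) offers an approximate alternative. We need exact solutions with no assumption on the eigenvalues, so we assemble the required tools from standard techniques. The first is a form of bulge chasing for bordered band matrices; compare Van Huffel and Park (1995).

**Lemma 4.1** *Let $T$ be symmetric and tridiagonal of order $N$, let $U$ be $N\times b$, and let $\Gamma$ be diagonal. In $O(bN^2)$ operations one can compute an orthogonal matrix $P$, in factored form, and the matrix $P^T(T+U\Gamma U^T)P$, so that the latter is tridiagonal. Storing $P$, and applying $P$ or $P^T$ to a vector, cost $O(N^2)$.*

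**Proof.** If $b\ge N$, form the matrix and use Householder reduction. Otherwise divide the indices into $d=\lceil N/b\rceil$ consecutive groups, all of size $b$ except possibly the last. Then $T$ is block tridiagonal.

By a QR factorization, an orthogonal transformation on two adjacent groups can annihilate the lower of their two blocks in a chosen block column. We apply each such transformation to the rows of $U$, and as a similarity to $T$. We proceed in stages $j=d,\dots,2$. Before stage $j$ the following hold:

- block rows $j+1,\dots,d$ of $U$ are zero;
- block $(i,h)$ of $T$ is zero if $i-h>2$, and also if $i-h=2$ and $i\le j$.

In stage $j$, annihilate block $j$ of $U$ using groups $j-1$ and $j$. In the lower triangle of $T$ only two forbidden blocks can fill in. One is $(j,j-2)$, which is permitted from now on. The other is $(j+2,j-1)$. Annihilating it with groups $j+1$ and $j+2$ moves the fill to $(j+4,j+1)$, and we continue until it leaves the matrix. These additional transformations act on zero rows of $U$. Thus the two conditions hold with $j-1$ in place of $j$.

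There are $O(d^2)$ transformations. Each takes $O(b^3)$ operations to compute and to apply to $T$ and $U$, and $O(b^2)$ to store or to apply to a vector. The totals are $O(bN^2)$ and $O(N^2)$.

At the end $U$ is confined to its first block row, so $T+U\Gamma U^T$ has half-bandwidth at most $\beta=\min\{3b,N-1\}$. We finish with the band reduction of Schwarz (1968). It removes fewer than $\beta$ entries from each column by plane rotations, following each removal by at most $N/\beta$ rotations that restore the band. This gives $O(N^2)$ rotations, each costing $O(b)$. □

The next lemma uses the binary scheme of Bentley and Saxe (1980) in one implementation. In the other it uses delayed updating, as in Sankowski (2004).

**Lemma 4.2** *Let a symmetric matrix $G_0$ of order $N$ undergo at most $N$ small changes, presented one at a time and producing $G_1,G_2,\dots$. After $O(N^3)$ initial operations, or $O(N^2)$ if $G_0=0$, the changes can be processed at average cost $O(\theta(N))$. After change $t$, any nonsingular system with matrix $I-\delta G_t$ can be solved in $O(\theta(N))$ operations.*

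**Proof.** Write $G_t=G_{t-1}+U_t\Gamma_tU_t^T$, with $\Gamma_t$ diagonal.

*Conventional operations.* Start from a reduction $G_0=Q_0T_0Q_0^T$, with $Q_0$ orthogonal and $T_0$ tridiagonal. For $t\ge1$, let $2^j$ be the largest power of two dividing $t$, and put $t^-=t-2^j$. The *chain* of $t$ is the list $t,t^-,(t^-)^-,\dots,0$, which has $O(\log N)$ members. For each $h>0$ in the current chain we keep a tridiagonal $T_h$ and a factor $P_h$ from Lemma 4.1, such that

$$
G_h=Q_hT_hQ_h^T,\qquad Q_h=Q_{h^-}P_h .
$$

The products $Q_h$ are not formed.

When $U_t$ arrives, we apply the factors successively and store $Q_h^TU_t$ for every $h$ in the chain of $t-1$. This costs $O(N^2\log N)$. The index $t^-$ lies in the chain of each of $t^-,\dots,t-1$. Hence $Q_{t^-}^TU_i$ is available for all $t^-<i\le t$, and Lemma 4.1 produces $P_t$ and $T_t$ from $T_{t^-}$ in $O(2^jN^2)$ operations.

Each exponent $j$ occurs at most $K/2^j$ times in the first $K$ steps, so the average cost is $O(N^2\log N)$. Solving a system requires products with $Q_t^T$ and $Q_t$, and one tridiagonal elimination with pivoting.

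*Fast matrix multiplication.* Storjohann (2001) computes deterministically, for any matrix $G$, a factorization $G=R\Lambda R^{-1}$ in which $\Lambda$ is block diagonal with companion blocks. The cost is $O(N^\omega)$ up to logarithmic factors, where $\omega$ is an exponent for matrix multiplication. We may take $\omega<2.38$ (Coppersmith and Winograd (1990)).

We keep $G_t$ explicitly and recompute this factorization every $\lceil\sqrt N\rceil$ steps. In between we store $R^{-1}U_t$ and $R^TU_t$. The average cost is $O(N^2)$.

Now $R^{-1}(I-\delta G_t)R$ is the sum of $I-\delta\Lambda$ and $b=O(\sqrt N)$ known outer products. If it is nonsingular, at most $b$ blocks of $I-\delta\Lambda$ are singular. The block belonging to the polynomial $\lambda^d+c_{d-1}\lambda^{d-1}+\dots+c_0$ has determinant $1+c_{d-1}\delta+\dots+c_0\delta^d$. A singular block therefore becomes nonsingular when the single entry $c_0$ is increased by one.

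The system matrix is thus a nonsingular matrix $J$ plus at most $2b$ outer products. Each block of $J$ is unit lower bidiagonal apart from its last column, so a system with $J$ costs $O(N)$. By SMW the solution takes $O(N^2+b^2N+b^3)=O(N^2)$ operations. □

### 4.2. A Representation Valid for Every Scaling.

Lemma 4.2 does not apply directly to (4.1). Both matrices there change, the first is in general indefinite, and the second may be singular. The following reduction deals with these difficulties.

**Lemma 4.3** *Let $C$ and $A$ be symmetric matrices of order $N$, initially $I$ and $0$, that undergo a small change at each step. Assume that after each step $A$ is positive semidefinite and $C-\tau A$ is nonsingular, where $\tau$ is a given number. Then the steps can be processed at average cost $O(\theta(N))$. After any step, and for any $\sigma$, a nonsingular system with matrix $C-\sigma A$ can be solved in $O(\theta(N))$ operations.*

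**Proof.** Let $M=C-\tau A$. We maintain $M^{-1}$, a matrix $F$ with $O(N)$ rows such that $F^TF=A$, and $F^+$. Put $G=FM^{-1}F^T$ and $\delta=\sigma-\tau$. By SMW, $C-\sigma A$ is nonsingular exactly when $I-\delta G$ is, and then

$$
(C-\sigma A)^{-1}=M^{-1}+\delta M^{-1}F^T(I-\delta G)^{-1}FM^{-1}. \tag{4.2}
$$

We shall apply Lemma 4.2 to $G$.

Let $\rho$ bound the number of terms in a small change. Every $N$ steps we recompute all these matrices and restart Lemma 4.2. We take for $F$ a semidefinite Cholesky factor of $A$, followed by $\rho N$ zero rows. The $O(N^3)$ cost is charged to the preceding $N$ steps. At the first start $F$ and $G$ are zero, and no such work is needed.

Between restarts we process the positive terms of a change in $A$ before the negative ones, so that all intermediate matrices are positive semidefinite. To add $aa^T$, we put $a^T$ in an unused row of $F$.

To subtract $aa^T$, note that $|a^Tx|\le\|Fx\|$ for all $x$. Therefore $a$ lies in the range of $F^T$, and $f=(F^+)^Ta$ satisfies $F^Tf=a$. Taking $x=F^+f$ gives $\|f\|^2\le\|f\|$, so $\|f\|\le1$. Set

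$$
\eta=\frac1{1+\sqrt{1-\|f\|^2}},\qquad F:=(I-\eta ff^T)F=F-\eta fa^T .
$$

Since $(I-\eta ff^T)^2=I-ff^T$, this changes $F^TF$ by $-aa^T$. Unused rows remain zero, because $f$ lies in the range of the old $F$.

Each of these operations is a rank-one change of $F$. The formulae of Meyer (1973) update the Moore-Penrose inverse after an arbitrary rank-one change, here in $O(N^2)$ operations. Once per step we also update $M^{-1}$ by SMW, which is valid because the old and new $M$ are nonsingular.

If a tilde marks the new values, then

$$
\tilde G-G=(\tilde F-F)\tilde M^{-1}\tilde F^T+F(\tilde M^{-1}-M^{-1})\tilde F^T+FM^{-1}(\tilde F-F)^T .
$$

This is a symmetric sum of a bounded number of outer products, whose factors cost $O(N^2)$. Thus $G$ undergoes a small change, and Lemma 4.2 completes the proof. □

Substituting (4.2) in (2.5) gives a representation of $B_k(\sigma)$ in which none of the stored quantities depends on $\sigma$.

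**Theorem 4.4** *Let $2\le m\le n$. Suppose that each iteration supplies an update (2.2) or an SR1 update, whose vectors are not altered later. Assume that a number $\tau$ is known for which every $C_k-\tau X_k^TX_k$ is nonsingular.*

*(a) The representation can be maintained at an average cost of $O(mn+\theta(m))$ per iteration. For any $v$, and any $\sigma$ for which $B_k(\sigma)$ is defined, the product $B_k(\sigma)v$ costs $O(mn+\theta(m))$.*

*(b) If $\tau\ne0$ and every $B_k(\tau)$ is defined and nonsingular, the same bounds hold for $B_k(\sigma)^{-1}v$, whenever $\sigma\ne0$ and this inverse exists.*

*(c) For BFGS with $s_i^Ty_i>0$, one may take $\tau=1$ and any $\sigma>0$. In (a), the work on vectors of length $n$ then amounts to $2mn$ multiplications for the update and $(4m+1)n$ for the product.*

*With fast matrix multiplication the bounds in (a) and (b) are $O(mn)$.*

**Proof.** Reserve two columns of $X_k$ and $V_k$ for each stored update, and let the newest update overwrite the oldest. An unused position has zero columns in $X_k$ and $V_k$, and the corresponding row and column of the identity in $C_k$. Neither the reordering nor the padding affects (2.5).

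By Theorem 2.2, the entries of $C_k$ that relate two retained updates stay the same. Hence an iteration changes only two rows and columns of $C_k$ and of $A=X_k^TX_k$. These are small changes, and the new entries cost $O(mn)$. Lemma 4.3 applies with $N=2m$.

To obtain $B_k(\sigma)v$ we compute $(V_k-\sigma X_k)^Tv$, solve a system with (4.1), multiply by $V_k-\sigma X_k$, and add $\sigma v$. This proves (a). The same argument, applied to (2.6) and to $\bar C_k-\sigma^{-1}V_k^TV_k$ with reference value $\tau^{-1}$, proves (b).

BFGS updates with $s_i^Ty_i>0$ are defined from any positive definite matrix, so $\tau=1$ is admissible by Theorem 2.2. Here $X^{(i)}=[s_i\ \ s_i]$ and $V^{(i)}=[0\ \ y_i]$. The update requires only the inner products of the newest step with the $2m$ stored vectors. The product requires $2m$ inner products and a linear combination of $2m+1$ vectors. This proves (c). □

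The counts in (c) equal those of Algorithm 3.2 of Byrd, Nocedal and Schnabel. The $O(m^3)$ factorization has therefore been removed without increasing the terms in $n$, and without assuming that the steps are linearly independent. In the conventional implementation each product carries a term $O(m^2\log m)$ in place of their $O(m^2)$.

The assumption on $\tau$ in (a) is mild. If $B_k(\sigma)$ is defined for even one $\sigma$, the determinant of (4.1) is a nonzero polynomial. For a given sequence of updates with this property at every $k$, all but countably many $\tau$ are admissible.

### 4.3. Reduced and Shifted BFGS Systems.

Methods for bound constrained problems solve systems with $Z^TB_k(\sigma)Z$, where the columns of $Z$ are the coordinate vectors of the free variables. Trust region and regularization methods solve systems with $B_k(\sigma)+\mu I$. The cubic term can be removed from both computations.

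**Corollary 4.5** *Consider BFGS updates with $s_i^Ty_i>0$ and $2\le m\le n$.*

*(a) Suppose that in the first $K$ iterations there are $d$ changes of a variable between free and fixed. With $O(Kmn+(K+d)\theta(m))$ operations of updating in total, a system with the current matrix $Z^TB_k(\sigma)Z$ can be solved, for any $\sigma>0$, in $O(mn+\theta(m))$ operations.*

*(b) Let $0<\sigma_{\min}\le\sigma_{\max}$ be given, and put $\nu=1+\lfloor\log_2(\sigma_{\max}/\sigma_{\min})\rfloor$. With an average updating cost of $O(mn+\nu\theta(m))$, a system with $B_k(\sigma)+\mu I$ can be solved, for any $\sigma\in[\sigma_{\min},\sigma_{\max}]$ and $\mu\ge0$, to relative error $\epsilon\in(0,1/2)$ in the energy norm in $O(mn+\theta(m)\log(1/\epsilon))$ operations.*

**Proof.** (a) Let $S,Y,L,D$ be the matrices of (1.1) for the stored pairs, and put $U=[S\ \ Y]$. Rescaling the blocks of (1.1) gives

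$$
B_k(\sigma)=\sigma\left(I-UJ_\sigma^{-1}U^T\right),\qquad J_\sigma=\begin{bmatrix}S^TS&L\\L^T&-\sigma D\end{bmatrix}.
$$

With $\hat U=Z^TU$, SMW yields

$$
(Z^TB_k(\sigma)Z)^{-1}=\sigma^{-1}\left(I+\hat U(J_\sigma-\hat U^T\hat U)^{-1}\hat U^T\right).
$$

The middle matrix has the form $C-\sigma A$ with $A=\operatorname{diag}[0,D]$. It is nonsingular for every $\sigma>0$ and every free set, because $B_k(\sigma)$ is positive definite. Freeing or fixing a variable changes $C$ by one term $\pm uu^T$. A new pair changes two rows and columns, which cost $O(mn)$. Pad unused positions as before, and apply Lemma 4.3 with $\tau=1$.

(b) We maintain $U^TU$ at cost $O(mn)$. For each $\sigma_j=2^j\sigma_{\min}$, $0\le j<\nu$, write $B_k(\sigma_j)=\sigma_jI+\Psi M^{-1}\Psi^T$ as in (2.5). With $\lambda=1/(\sigma_j+\mu)$,

$$
(B_k(\sigma_j)+\mu I)^{-1}=\lambda I-\lambda^2\Psi(M+\lambda\Psi^T\Psi)^{-1}\Psi^T .
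$$

Apply Lemma 4.3 to $C=M$ and $A=\Psi^T\Psi$, with $\tau=-1/\sigma_j$. The required nonsingularity follows from that of $B_k(\sigma_j)$, and the new entries are obtained from $U^TU$. This gives the updating cost.

Given $\sigma$, choose $j$ with $\sigma_j\le\sigma\le2\sigma_j$. A BFGS update satisfies

$$
x^TB_+x=\min_\alpha\,(x-\alpha s)^TB(x-\alpha s)+\frac{(y^Tx)^2}{y^Ts}.
$$

By induction, $B_k(\sigma_j)\preceq B_k(\sigma)\preceq2B_k(\sigma_j)$. Hence, for a right hand side $v$, the iteration

$$
x:=x+\tfrac23\,(B_k(\sigma_j)+\mu I)^{-1}\left(v-(B_k(\sigma)+\mu I)x\right)
$$

reduces the energy norm of the error by a factor of at least three.

Starting from $x=0$, every iterate is a combination of $v$ and the columns of $U$. Once $U^Tv$ is known, each step can be carried out on the $2m+1$ coefficients. By the formula above and Theorem 4.4, it costs $O(\theta(m))$. Only the last iterate is formed as an $n$-vector. □

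Part (b) is an approximate result. We do not know whether the system can be solved exactly in $O(mn+\theta(m))$ operations when both $\sigma$ and $\mu$ vary.

## 5. Equivalence with a Multiple Secant Update.

Byrd, Nocedal and Schnabel (1994, Section 7) ask whether a natural perturbation of $Y_k$ makes the multiple secant BFGS update agree with (1.1). They observe that replacing $Y_k$ by $B_kS_k$ achieves this for SR1, and state that it does not for BFGS. The following elementary argument shows that it does.

**Theorem 5.1** *Let $B_0$ be positive definite, let $s_i^Ty_i>0$, and let $S=S_k$ have full column rank. Let $B_k$ be given by (1.1), and put $\tilde Y=B_kS$. Then $\tilde Y^TS$ is symmetric and positive definite, the last column of $\tilde Y$ is $y_{k-1}$, and*

$$
B_k=B_0-B_0S(S^TB_0S)^{-1}S^TB_0+\tilde Y(\tilde Y^TS)^{-1}\tilde Y^T. \tag{5.1}
$$

**Proof.** The first two assertions hold because $B_k$ is positive definite and satisfies the latest secant equation. Let the columns of $Z$ be a basis of the null space of $S^T$. Every positive definite $B$ satisfies

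$$
B-BS(S^TBS)^{-1}S^TB=Z(Z^TB^{-1}Z)^{-1}Z^T, \tag{5.2}
$$

where the right side is zero if $k=n$. Indeed, both sides annihilate $S$ and map $B^{-1}Z$ to $Z$, and the columns of $S$ and $B^{-1}Z$ span $\mathbf R^n$.

With $\rho_i=1/s_i^Ty_i$, the inverse BFGS update is

$$
H_{i+1}=(I-\rho_is_iy_i^T)H_i(I-\rho_iy_is_i^T)+\rho_is_is_i^T .
$$

Since $s_i^TZ=0$, we have $Z^TH_{i+1}Z=Z^TH_iZ$. Therefore (5.2) has the same value for $B=B_k$ as for $B=B_0$, which is (5.1). □
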